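\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\vt}{\vartheta}
\newcommand{\ep}{\varepsilon}
\newcommand{\bt}{\bm\tau}
\newcommand{\tL}{\widetilde\Lambda}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\diag}{diag}

\title{Likelihood Separation in Latent Ornstein--Uhlenbeck Models:
A Sharp Log-Frequency Penalty for Irregularly Timed Ordinal Data}
\author{Claude}
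\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Irregular visit times identify the drift of a latent Ornstein--Uhlenbeck (OU)
process. We ask whether they also remove aliasing from the sample likelihood.
We work in the CLOUD model of Wu, Wang and Huang, whose large-sample theory
assumes that the likelihood is globally separated. Our setting has a logit
link, completely recorded visits, a bounded design, continuously distributed
visit gaps, and a continuous visit-level covariate that affects every item. No
parameter is confined to a compact set. In every latent dimension $R\ge2$,
separation fails and maximum likelihood is inconsistent on a nonempty open set
of true parameters. We find the almost sure limit of the maximized
log-likelihood ratio per subject. It solves a variational problem over tori of
rotations and gives a necessary and sufficient condition for separation. We
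then determine the cost of a repair. Let
$\omega_1\ge\dots\ge\omega_{\lfloor R/2\rfloor}$ be the oscillation frequencies
of the drift. The penalty $\sum_b\lambda_b\log(1+\omega_b)$, with
$\lambda_b\ge0$, gives a consistent estimator at every true parameter in our
setting if and only if $\lambda_1+\dots+\lambda_s\ge s$ for all $s$. The
estimator is then efficient. Finally, the Fisher information is automatically
nonsingular, and every proper prior with a positive continuous density near the
truth satisfies the Bernstein--von Mises theorem, even where maximum likelihood
fails.
\end{abstract}
\noindent\textbf{Keywords:} Aliasing; Bernstein--von Mises theorem; Item
response theory; Multivariate Ornstein--Uhlenbeck process; Penalized
likelihood; Relative entropy.

\section{Introduction}
Latent OU models describe ordinal longitudinal responses as noisy measurements
of a few interacting traits that evolve in continuous time \citep{Tran}. The
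Continuous Latent Ornstein--Uhlenbeck Dynamics (CLOUD) model of \citet{Wu} adds
a covariate-dependent trend and writes the drift as $\Gamma=(S+A)\Omega^{-1}$.
Here $\Omega$ is the stationary covariance, $S$ is positive definite, and the
skew-symmetric matrix $A$ is unconstrained. Arbitrarily fast oscillations are
therefore admissible. On a regular time grid they can be indistinguishable from
slow ones \citep{Phillips,HS}, whereas suitable random sampling removes this
ambiguity from the population law \citep{SS}. Accordingly, \citet{Wu} identify
CLOUD from designs whose lags fill an interval.

Passing from identification to inference takes more. Theorem~F.1 of \citet{Wu}
proves consistency, asymptotic normality and a Gaussian posterior limit under
two further hypotheses: nonsingular information (Assumption~F.3) and global
separation of the sample likelihood (Assumption~F.4). The authors verify
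separation on compact parameter sets and note that the unbounded space needs an
additional argument. Experience with a single sinusoid suggests caution. The
functions $t\mapsto\sin\omega t$ have infinite Vapnik--Chervonenkis dimension
\citep{Vapnik}, and \citet{TB} point out that periodograms need not be
separated under general designs. The positive results that we know for randomly
timed sinusoids fix the frequency interval \citep{LMR}, or give a sufficient
sample size that is logarithmic in its length \citep{ERW}. These results do not
settle the question for CLOUD, for three reasons. First, the drift has up to
$\lfloor R/2\rfloor$ frequencies, which enter the likelihood nonlinearly and
can resonate. Second, fast rotation changes the effective damping. Third,
loadings, thresholds and decay rates can diverge together with the frequencies.

We answer the question on the whole parameter space, under the design
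conditions of Assumption~\ref{ass}. There are three contributions. First, we
compute the limit of the maximized likelihood, both without restrictions and
with frequencies capped at $e^{cN}$ for $N$ subjects. This gives an exact
criterion for separation, which fails on a nonempty open set of true parameters
whenever $R\ge2$. Second, we show that subtracting one logarithm for each
frequency always restores separation, and we characterize all weighted
log-frequency penalties that do so. Third, we prove the Gaussian posterior
limit with neither of the two additional hypotheses.

Several ideas come from earlier work. We compactify the model in the manner of
\citet{Wald}. Our treatment of large drifts extends the classical
strong-coupling limit, stated for a fixed direction in Theorem~1 of
\citet{Burgarth}, to arbitrary sequences of admissible drifts. Penalizing by a
description length follows \citet{BC}. Entropy formulas for the best match in a
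codebook of independent words belong to rate--distortion theory \citep{DK}. Our
candidates instead have a linear structure, and the resulting entropy
constraint for every linear image is a continuous analogue of the threshold
theorem for random linear codes of \citet[Theorem~2.8]{Mosheiff}. Combining a
crude second moment with concentration is a device of \citet{Frieze}. That a
posterior can be consistent when maximum likelihood is not is classical
\citep{Schwartz,LeCam}.

Section~\ref{sec:methods} gives the model and the theorems,
Section~\ref{sec:ex} gives explicit cases of failure, and
Section~\ref{sec:dis} discusses scope and limitations. The proofs are in
Appendices~\ref{app:lim}--\ref{app:sharp}.

\section{Methods}\label{sec:methods}
\subsection{Model specification}
A subject has planned gaps $\bt=(\tau_1,\dots,\tau_d)$ and visit times $t_1=0$,
$t_{j+1}=t_j+\tau_j$, and attends the first $n\in\{2,\dots,d+1\}$ visits. The
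design $W$ consists of $n$, $\bt$, visit-level covariates $x_j^{(1)}$ and
baseline covariates $x^{(2)}$. Given the latent variables, the ordinal
responses to items $k=1,\dots,K$ are independent, with
\begin{equation}\label{eq:model}
\operatorname{logit}\Pr(Y_{jk}\le l)
=\theta_{kl}-\Lambda_k^\top\xi(t_j)-\beta_k^\top x_j^{(1)}-b_k,
\qquad \xi(t)=(\alpha+\Phi x^{(2)})t+\Omega^{1/2}Z(t).
\end{equation}
The intercepts $b_k\sim N(0,\sigma_k^2)$, $\sigma_k>0$, are independent of each
other and of $Z$. The process $Z$ is a stationary $R$-dimensional OU process
with covariance $I$ and transition matrix $e^{-G\tau}$, where
\[
G=\Omega^{-1/2}\Gamma\Omega^{1/2}=\Omega^{-1/2}(S+A)\Omega^{-1/2}.
\]
As $S$ and $A$ vary, $G$ ranges over all matrices with $G+G^\top\succ0$. We
keep the identifying restrictions of \citet{Wu}: thresholds are strictly
ordered, $\Omega$ is a nonsingular correlation matrix, and a known set
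$\mathcal A$ of $R$ rows of $\Lambda$ forms a positive diagonal matrix. Call
$\eta=(\theta,\Lambda,\beta,\sigma,\Phi,\alpha,\Omega)$ the \emph{static
parameter}. The full parameter $\vt=(\eta,G)$ ranges over an open subset
$\Theta$ of a Euclidean space. Put $w_j=(x_j^{(1)},t_jx^{(2)},t_j)$ and
$g_k=(\beta_k,\Phi^\top\Lambda_k,\Lambda_k^\top\alpha)$, so that the regression
terms in \eqref{eq:model} add up to $g_k^\top w_j$.

\begin{assumption}[Design]\label{ass}
The records $O_i=(W_i,Y_i)$ are independent draws from the model at
$\vt_0\in\Theta$, and the following hold.
\begin{enumerate}
\item[(i)] The design is exogenous, and its law has compact support and does
not involve $\vt$. Every item is recorded at each attended visit.
\item[(ii)] The vector $\bt$ has a Lebesgue density on $[\tau_-,\tau_+]^d$,
where $\tau_->0$.
\item[(iii)] The law of $w_2$ is not carried by an affine hyperplane. The first
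coordinates $(z_1,z_2)$ of $x_1^{(1)}$ and $x_2^{(1)}$ have a joint density
given the rest of $W$, and the true coefficient $\beta_{k1}$ is nonzero for
every item.
\end{enumerate}
\end{assumption}

Part (iii) is a two-visit version of the continuous-predictor condition in
Assumption~E.3 of \citet{Wu}. Let $\cO$ be the compact space of records,
$P_\vt$ the law of one record, and $p_\vt(o)$ the probability of its responses
given its design. The subscript $0$ refers to $\vt_0$. Write
\[
L_N(\vt)=\sum_{i=1}^N\log p_\vt(O_i),\qquad
D_N(\vt)=N^{-1}\{L_N(\vt)-L_N(\vt_0)\}.
\]
\emph{Global separation}, which is Assumption~F.4 of \citet{Wu}, means that for
each neighborhood $U$ of $\vt_0$ there is $\kappa>0$ such that
$\sup_{\vt\notin U}D_N(\vt)\le-\kappa$ with probability tending to one.
Finally, let $m=\lfloor R/2\rfloor$. The \emph{frequencies}
$\omega_1(\vt)\ge\dots\ge\omega_m(\vt)\ge0$ are the $m$ largest imaginary parts
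of the eigenvalues of $\Gamma$, or equivalently of $G$. For $R=1$ we set
$\omega_1=0$.

\subsection{Parameter estimation}
Let $\TT=\RR/2\pi\ZZ$. An \emph{alias} of rank $r\in\{1,\dots,m\}$ is a triple
$a=(\eta,G,\rho)$, where $(\eta,G)\in\Theta$ and $\rho:\TT^r\to SO(R)$ is an
injective continuous homomorphism whose values commute with $G$. Write
$\rho(\phi)=e^{-J(\phi)}$, with $J$ linear and skew-symmetric. For every
$\nu\in\RR^r$ the drift $G+J(\nu)$ is admissible, differs from $G$ only through
$A$, and has transitions $\rho(\nu\tau)e^{-G\tau}$.

Now give each gap a phase of its own. For
$\phi=(\phi_1,\dots,\phi_d)\in(\TT^r)^d$, let $p_a(o,\phi)$ be the response
probability when the $j$th transition matrix of $Z$ is
$\rho(\phi_j)e^{-G\tau_j}$, and put $F_a=\log(p_a/p_0)$. With
$\nu\bt=(\nu\tau_1,\dots,\nu\tau_d)$ reduced modulo $2\pi$,
\begin{equation}\label{eq:alias}
D_N(\eta,G+J(\nu))=\frac1N\sum_{i=1}^NF_a(O_i,\nu\bt_i).
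\end{equation}
A large $\nu$ can make these phases depend on the responses. To measure how
much, let $\mu_r$ be the product of $P_0$ and the uniform law $d\phi$ on
$(\TT^r)^d$. For a law $Q$ of $(O,\phi)$ and an integer $s\times r$ matrix $M$,
let $Q_M$ be the law of $(O,M\phi_1,\dots,M\phi_d)$. For $c\in[0,\infty]$, let
$\cQ_r(c)$ consist of the laws $Q$ with first marginal $P_0$ such that
\begin{equation}\label{eq:constraints}
\KL(Q_M\,\|\,\mu_s)\le sc\quad
\text{for all $1\le s\le r$ and all $M\in\ZZ^{s\times r}$ of rank $s$}.
\end{equation}
Writing $QF=\int F\,dQ$, define
\[
\cE(c)=\sup_a\ \sup_{Q\in\cQ_r(c)}QF_a,
\qquad\text{so that}\qquad
\cE(\infty)=\sup_aE_0\max_\phi F_a(O,\phi).
\]
For $R=1$ there are no aliases and $\cE=-\infty$. We call an estimator a
\emph{near-maximizer} of a criterion if it comes within $o(N)$ of the supremum.
We say that it \emph{escapes} if, almost surely, it eventually stays outside
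each compact subset of $\Theta$.

\begin{thrm}[Limit of the maximized likelihood]\label{thm:limit}
Under Assumption~\ref{ass}, for each $c\in(0,\infty]$,
\[
\lim_{N\to\infty}\ \sup_{\vt\in\Theta:\ \omega_1(\vt)\le e^{cN}}D_N(\vt)
=\max\{0,\cE(c)\}\qquad\text{almost surely}.
\]
Global separation holds if and only if $\cE(\infty)<0$. If $\cE(\infty)>0$,
every near-maximizer of $L_N$ escapes.
\end{thrm}

Thus a finite-dimensional model behaves as though it had incidental parameters
for every visit gap. To control them, take weights $\lambda_b\ge0$ and define
\[
\pen_\lambda(\vt)=\sum_{b=1}^m\lambda_b\log\{1+\omega_b(\vt)\}.
\]

\begin{thrm}[Sharp log-frequency penalty]\label{thm:pen}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] For each neighborhood $U$ of $\vt_0$ there is $\kappa>0$ such that,
almost surely for all large $N$,
\begin{equation}\label{eq:envelope}
L_N(\vt)-L_N(\vt_0)\le\sum_{b=1}^m\log\{1+\omega_b(\vt)\}-\kappa N
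\qquad\text{for all }\vt\in\Theta\setminus U.
\end{equation}
\item[(b)] Suppose that
\begin{equation}\label{eq:major}
\lambda_1+\dots+\lambda_s\ge s\qquad(s=1,\dots,m).
\end{equation}
Then, almost surely, a maximizer $\widehat\vt_N$ of $L_N-\pen_\lambda$ over
$\Theta$ exists for large $N$, and $\widehat\vt_N\to\vt_0$.
\item[(c)] Suppose that \eqref{eq:major} fails. For every design and true
static parameter allowed by Assumption~\ref{ass} there is $\gamma_0$ with the
following property. If all eigenvalues of $\Gamma_0$ have real part at least
$\gamma_0$, then every near-maximizer of $L_N-\pen_\lambda$ escapes.
\end{enumerate}
\end{thrm}

Condition \eqref{eq:major} says that
$\pen_\lambda\ge\sum_b\log(1+\omega_b)$ everywhere. Unit weights therefore give
the smallest penalty of this form that works at all true parameters. A penalty
on the largest frequency alone needs the weight $\lfloor R/2\rfloor$, although
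$A$ has $R(R-1)/2$ free entries. Part (a) also shows that oscillation is the
only obstruction: separation holds on every submodel with bounded frequencies,
however large its other parameters may be.

\subsection{Identifiability and asymptotic properties}
Both theorems rest on a form of identifiability that is stable under weak
limits. The same property governs the posterior.

\begin{thrm}[Information, efficiency and the posterior]\label{thm:bvm}
Let Assumption~\ref{ass} hold, and let $\widehat\vt_N$ be as in
Theorem~\ref{thm:pen}(b).
\begin{enumerate}
\item[(a)] If $P_{\vt_N}\to P_0$ weakly, then $\vt_N\to\vt_0$.
\item[(b)] The Fisher information $\mathcal I_0$ at $\vt_0$ is positive
definite.
\item[(c)] $\sqrt N(\widehat\vt_N-\vt_0)\to N(0,\mathcal I_0^{-1})$ in
distribution.
\item[(d)] For every proper prior on $\Theta$ with a positive continuous
density near $\vt_0$, the posterior law of $\sqrt N(\vt-\widehat\vt_N)$
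converges to $N(0,\mathcal I_0^{-1})$ in total variation, in probability.
\end{enumerate}
\end{thrm}

The centering in (d) matters. When $\cE(\infty)>0$, it cannot be replaced by an
unpenalized global maximizer.

\section{Examples}\label{sec:ex}
The sign of $\cE(\infty)$ can be found analytically in several cases.

\begin{prop}[Failure of global separation]\label{prop:ex}
Let $R\ge2$ and fix the design. Among true parameters satisfying
Assumption~\ref{ass}, the set where $\cE(\infty)>0$ is open. It contains
$\vt_0$ in each of the following cases.
\begin{enumerate}
\item[(a)] The matrix $G_0$ commutes with a nonzero skew-symmetric matrix.
\item[(b)] The real parts of all eigenvalues of $\Gamma_0$ exceed a constant
depending only on $\eta_0$ and the design.
\item[(c)] The dimension $R$ is even, there are $K=R$ items, all binary, and
the conditional entropy $H(Y\mid W)=-E_0\log p_0$ exceeds $R\log2$.
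\end{enumerate}
\end{prop}

Case (a) includes $\Gamma_0=\gamma I$ with any $\Omega_0$. It also includes the
planar damped rotations that \citet[Remark~E.1]{Wu} use to illustrate aliasing
on a grid. Random gaps identify these drifts, but maximum likelihood still does
not recover them. Testing is affected as well. If $\Gamma_0=\gamma I$, the
hypothesis $A=0$ is true, and all drifts satisfying it have real eigenvalues.
By Theorems~\ref{thm:limit} and~\ref{thm:pen}(a), the likelihood ratio
statistic against the full model grows linearly in $N$. The usual chi-squared
test, AIC and BIC, computed from global suprema, then all reject the true
hypothesis eventually.

In case (c), quarter turns carry any orthant to any other, so the fitted model
can predict all follow-up responses almost perfectly. The entropy $H(Y\mid W)$
is at least the entropy of $Y$ given the design and all latent variables. This
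lower bound does not involve the drift, and it tends to
$E(n)R\log2\ge2R\log2$ as the item parameters are scaled toward zero. Hence
there are measurement models for which maximum likelihood fails at
\emph{every} drift.

\section{Discussion}\label{sec:dis}
In our setting, irregular sampling removes aliasing from the population law and
from the posterior, but it need not remove it from the maximized likelihood.
This does not contradict Theorem~F.1 of \citet{Wu}, which is conditional on
separation. It shows that this hypothesis cannot be verified in general on the
unbounded space. Inequality \eqref{eq:envelope} is a substitute that always
holds under Assumption~\ref{ass}, and Theorem~\ref{thm:bvm} shows that Bayesian
inference, which those authors use in practice, does not need the hypothesis.

The results have several limits. We assume bounded covariates, complete
recording, a logit link and unrounded gaps, so the simulations and clinical
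data of \citet{Wu} are not covered as they stand. By \eqref{eq:envelope}, the
spurious maxima have exponentially large frequencies, and we make no claim that
a local optimizer will find them. Sharpness of the penalty refers to validity
at all true parameters, and a given parameter may need less. Finally, we have
not decided whether $\cE(\infty)<0$ occurs for some true parameter with
$R\ge2$.

\clearpage
\appendix
\numberwithin{equation}{section}
\section*{Supplementary Material}
Assumption~\ref{ass} is in force throughout. Matrix norms are operator norms,
and $C$ denotes a finite constant that may change from line to line. Sequences
may be indexed by any infinite set of integers $N$.

\section{Limits of parameter sequences}\label{app:lim}
\subsection{Standardized response probabilities}
Let $T=(T_1,\dots,T_d)$ be $R\times R$ contractions. Put $Z_1\sim N(0,I)$ and
$Z_{j+1}=T_jZ_j+(I-T_jT_j^\top)^{1/2}Z_j'$, with independent standard normal
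$Z_j'$. Let $\chi$ consist of one block
$(u_k,\tL_k,\tilde\sigma_k,\tilde\theta_{k\cdot},\tilde g_k)$ for each item,
with $u_k\ge0$, $(u_k,\tL_k,\tilde\sigma_k)\ne0$ and nondecreasing thresholds.
Using independent standard logistic $\epsilon_{jk}$ and standard normal
$\zeta_k$, define responses by
\[
Y_{jk}\le l\iff
X_{jk}:=u_k\epsilon_{jk}+\tL_k^\top Z_j+\tilde\sigma_k\zeta_k
\le\tilde\theta_{kl}-\tilde g_k^\top w_j .
\]
Denote their probability by $p(o;\chi,T)$. This function is jointly continuous,
because $X$ depends continuously on $(\chi,T)$ and no $X_{jk}$ has an atom. It
is positive when all $u_k>0$ and the thresholds are strictly ordered.

Model \eqref{eq:model} is the case $u_k=1$, $\tL=\Lambda\Omega^{1/2}$,
$T_j=e^{-G\tau_j}$. Multiplying a block by a positive constant does not change
$p$. Also, the item parameters of an admissible $\eta$ can be rescaled item by
item. So if $\chi$ represents an admissible static parameter, it still does
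after the $u_k$ are replaced by any positive numbers.

When all $u_k=1$, put $v_k=\|\tL_k\|^2+\tilde\sigma_k^2$ and let $\mathsf F$ be
the logistic distribution function. Then
\begin{equation}\label{eq:pair}
\Pr(X_{j+1,k}\le x,\ X_{jk'}\le x')=E\{\mathsf F(x-V)\mathsf F(x'-V')\},
\end{equation}
where $(V,V')$ is centered normal with variances $v_k,v_{k'}$. Its covariance
is the $(k,k')$ entry of $\tL T_j\tL^\top+\Sigma$, with
$\Sigma=\diag(\tilde\sigma_k^2)$. By Gaussian integration by parts (Price's
identity), the derivative of \eqref{eq:pair} in this covariance is
$E\{\mathsf F'(x-V)\mathsf F'(x'-V')\}>0$. Since $\mathsf F$ is bounded and
holomorphic on a strip, \eqref{eq:pair} is real analytic in $(x,x')$ for any
law of $(V,V')$.

Call a sequence $\vt_N$ \emph{degenerate} if $p_{\vt_N}\to0$ uniformly on an
open subset of $\cO$ with positive $P_0$-probability. Let $\chi_N$ represent
$\eta_N$, with each block scaled so that
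$u_k^2+\|\tL_k\|^2+\tilde\sigma_k^2=1$.

\begin{lem}[Static parameters]\label{lem:static}
Every sequence in $\Theta$ has a subsequence that is degenerate, or along which
$\chi_N$ converges to a limit with strictly ordered thresholds.
\end{lem}
\begin{proof}
Suppose that some $(\tilde\theta_{kl},\tilde g_k)$ is unbounded. Along a
subsequence its norm diverges and its direction tends to some
$(\theta,g)\ne0$. By Assumption~\ref{ass}(iii), for some $\ep>0$ one of the
open sets $\{\theta-g^\top w_2<-\ep\}$ and $\{\theta-g^\top w_2>\ep\}$ has
positive probability. The normalized variables $X_{2k}$ are tight. Hence the
probability of $Y_{2k}\le l$ on the first set, and of $Y_{2k}>l$ on the second,
tends uniformly to zero, and the subsequence is degenerate. Otherwise $\chi_N$
has a convergent subsequence. If two limiting thresholds coincide, the
probability of the category between them tends uniformly to zero.
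\end{proof}

\subsection{Unbounded drifts}
Call $\nu_N\in\RR^r$ \emph{free} if $|k\cdot\nu_N|\to\infty$ for every nonzero
$k\in\ZZ^r$. We allow the trivial case $r=0$.

\begin{lem}[Equidistribution]\label{lem:equi}
Let $\nu_N$ be free and nonrandom. If $f(o,\phi)$ is bounded, measurable in $o$
and continuous in $\phi$, then $E_0f(O,\nu_N\bt)\to\mu_rf$.
\end{lem}
\begin{proof}
The Fej\'er means of $f$ converge uniformly in $\phi$ for each $o$. By
dominated convergence it suffices to treat
$f=h(o)\exp(i\sum_jk_j\cdot\phi_j)$, with $h$ bounded and some $k_j\ne0$. The
expectation is then the Fourier transform of an integrable function, namely
$E_0(h\mid\bt)$ times the density of $\bt$, at the diverging point
$(k_j\cdot\nu_N)_j$. It tends to zero by the Riemann--Lebesgue lemma.
\end{proof}

\begin{lem}[Structure of drift sequences]\label{lem:drift}
Let $G_N+G_N^\top\succ0$. Along a subsequence there are $0\le r\le m$, a free
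sequence $\nu_N\in\RR^r$, an injective continuous homomorphism
$\rho:\TT^r\to SO(R)$, an orthogonal projection $\Pi$, and a matrix
$G=\Pi G\Pi$ with $G+G^\top\succeq0$, such that $\Pi$ and $G$ commute with
$\rho$ and
\begin{equation}\label{eq:structure}
\sup_{\tau_-\le\tau\le\tau_+}
\|e^{-G_N\tau}-\rho(\nu_N\tau)e^{-G\tau}\Pi\|\longrightarrow0.
\end{equation}
There is also $E\in\ZZ^{m\times r}$ of rank $r$ with
$|(E\nu_N)_b|\le\omega_b(G_N)+C$ for all $b$. If $r=0$ and $\Pi=I$, then
$G_N\to G$.
\end{lem}
\begin{proof}
\emph{Fast decay.} If $B$ is a contraction of size at most $R$, the
Cayley--Hamilton theorem bounds $\|B^R\|$ by $2^R$ times its spectral radius.
So if $G+G^\top\succeq0$ and the eigenvalues of $G$ have real part at least
$\gamma$, then
\begin{equation}\label{eq:CH}
\|e^{-G\tau}\|\le2^Re^{-\gamma\tau/R}.
\end{equation}
Pass to a subsequence on which the ordered real parts of the eigenvalues of
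$G_N$ converge in $[0,\infty]$. The real Schur decomposition gives orthogonal
$U_N$ such that
\[
U_N^\top e^{-G_N\tau}U_N=
\begin{pmatrix}e^{-G_N'\tau}&B_N(\tau)\\0&e^{-G_N''\tau}\end{pmatrix},
\]
where the real parts stay bounded for $G_N'$ and diverge for $G_N''$. Both
blocks have positive-definite symmetric part. By \eqref{eq:CH},
$e^{-G_N''\tau}\to0$ uniformly on $\tau\ge s$, for each $s>0$. The symmetric
part of $G_N'$ has bounded trace, so it is bounded. The singular values of
$e^{-G_N's}$ are therefore at least $e^{-Cs}$. The whole matrix is a
contraction, so $\|B_N(s)\|^2\le2Cs$. For $\tau\ge s$,
\[
B_N(\tau)=e^{-G_N'(\tau-s)}B_N(s)+B_N(\tau-s)e^{-G_N''s}.
\]
Letting $N\to\infty$ and then $s\downarrow0$ shows that $B_N\to0$ uniformly on
$[\tau_-,\tau_+]$.

\emph{Resonances.} Choose the basis of the first block so that the skew part of
$G_N'$ is $\sum_{b\le m'}\varpi_{Nb}J_b$. Here $J_b$ generates the rotations of
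the $b$th coordinate plane, $m'\le m$, and
$\varpi_{N1}\ge\varpi_{N2}\ge\dots\ge0$. The matrix $G_N'$ is a bounded
perturbation of this normal matrix. By the Bauer--Fike theorem and continuity
of eigenvalues along the segment joining them, their spectra can be matched
within a bounded distance. Thus $\varpi_{Nb}\le\omega_b(G_N)+C$.

By a diagonal argument, assume that $U_N\to U$, that the symmetric part of
$G_N'$ converges, and that $k\cdot\varpi_N$ converges in $[-\infty,\infty]$ for
each $k\in\ZZ^{m'}$. Let $\mathcal L$ be the group of $k$ with a finite limit.
Let the $r$ columns of $E$ be a basis of the lattice
$\mathcal L^\perp\cap\ZZ^{m'}$. This basis extends to a basis of $\ZZ^{m'}$, so
$E^\top\ZZ^{m'}=\ZZ^r$ and $E$ is injective on $\TT^r$. Write
$\varpi_N=E\nu_N+\varpi_N'$, with $\varpi_N'$ in the span of $\mathcal L$. Then
$\varpi_N'$ converges. A nonzero $k'\in\ZZ^r$ equals $E^\top k$ for some
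$k\notin\mathcal L$, so $k'\cdot\nu_N=k\cdot\varpi_N-k\cdot\varpi_N'$ diverges.
Hence $\nu_N$ is free. Padding $E$ with zero rows gives the stated bound.

\emph{Averaging.} Put $J(\phi)=\sum_b(E\phi)_bJ_b$ and $\rho=e^{-J}$. Then
$G_N'=H_N+J(\nu_N)$, where $H_N$ tends to some $H$ with $H+H^\top\succeq0$. The
matrix $\Psi_N(\tau)=\rho(\nu_N\tau)^\top e^{-G_N'\tau}$ solves
\[
\Psi_N'=-\rho(\nu_N\tau)^\top H_N\,\rho(\nu_N\tau)\,\Psi_N,\qquad\Psi_N(0)=I.
\]
These solutions are bounded and uniformly Lipschitz. The entries of $\rho$ are
trigonometric polynomials and $\nu_N$ is free. So
$\rho(\nu_N\tau)^\top H_N\rho(\nu_N\tau)$ converges weakly in $L^2[0,\tau_+]$
to $\bar H=\int\rho^\top H\rho\,d\phi$, which commutes with $\rho$. Every
uniform limit point of $\Psi_N$ therefore equals $e^{-\bar H\tau}$. Extend
$\rho$ by the identity and $\bar H$ by zero on the second block, and conjugate
by $U$. This gives \eqref{eq:structure}, with $\Pi$ the projection on the first
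block. If $r=0$ and there is no second block, then
$G_N=U_NH_NU_N^\top\to G$.
\end{proof}

Call $\vt_N$ \emph{regular} if $\chi_N\to\chi$ with strictly ordered thresholds
and the conclusion of Lemma~\ref{lem:drift} holds. Every sequence has a
degenerate or a regular subsequence. For a regular sequence, define the
continuous function
$p_*(o,\phi)=p(o;\chi,(\rho(\phi_j)e^{-G\tau_j}\Pi)_j)$. Uniform continuity and
Lemma~\ref{lem:equi} give
\begin{equation}\label{eq:regular}
\sup_o|p_{\vt_N}(o)-p_*(o,\nu_N\bt)|\to0,\qquad
P_{\vt_N}\to\bar P\ \text{weakly},\qquad
\frac{d\bar P}{dP_0}=\int\frac{p_*}{p_0}\,d\phi .
\end{equation}

\section{Stable identifiability and information}\label{app:id}
The use of the fourth cumulant, of Price's identity and of the anchor block
follows Appendix~E of \citet{Wu}. Here these arguments are applied to limit
models and to tangent vectors.

\begin{proof}[Proof of Theorem~\ref{thm:bvm}(a)]
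By the portmanteau theorem no subsequence is degenerate. It suffices to show
that a regular subsequence converges to $\vt_0$. For such a subsequence,
\eqref{eq:regular} gives $\int p_*\,d\phi=p_0$ almost surely.

\emph{Single responses.} The law of $X_{2k}$ under $\chi$ does not involve
$\phi$, and its distribution function is real analytic. Fix a typical value of
all design variables except $z_2$. The two probabilities of $Y_{2k}\le l$ agree
on a set of $z_2$ with positive Lebesgue measure, hence for all real $z_2$.
Since $\beta_{k1}\ne0$, the true variable $X_{2k}^0$ has the law of
$sX_{2k}+s'$ for some $s>0$ and $s'$. Means give $s'=0$. Only the logistic
terms have a nonzero fourth cumulant, so $su_k=1$. Thus $u_k>0$, and we may
rescale both $\chi_N$ and $\chi$ to have $u_k=1$. Then $v_k=v_{0k}$. The
cutpoints $\tilde\theta_{kl}-\tilde g_k^\top w_2$ now agree almost surely with
the true ones. By the hyperplane condition, the thresholds and $g_k$ converge
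to their true values.

\emph{Pairs.} Take item $k$ at visit 2 and item $k'$ at visit 1. Fix a typical
value of all design variables except $(z_1,z_2)$, and put $\tau=\tau_1$. The
two cutpoints have a planar density. By analyticity, the average of
\eqref{eq:pair} over $\phi$ equals its true value at all $(x,x')$. Take
characteristic functions and cancel the common nonvanishing factors. If
$c(\phi)$ and $c_0$ denote the covariances in \eqref{eq:pair}, we obtain
\[
\int e^{-st\,c(\phi)}\,d\phi=e^{-st\,c_0}\qquad(s,t\in\RR).
\]
So $c(\phi)$ has mean $c_0$ and variance zero. Therefore, for all
$\phi\in\TT^r$,
\begin{equation}\label{eq:cov}
\tL\rho(\phi)e^{-G\tau}\Pi\tL^\top+\Sigma
=\tL_0e^{-G_0\tau}\tL_0^\top+\Sigma_0 .
\end{equation}
This holds on a set of $\tau$ with positive measure, hence for all real $\tau$.

\emph{Dynamics.} The $\tau$-derivative of the right side of \eqref{eq:cov} has
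rank $R$. So $\Pi=I$, the matrix $G$ is invertible, and $\tL$ has rank $R$.
Then $\rho$ is constant, which means that $r=0$ and $G_N\to G$. The same
derivative tends to zero as $\tau\to\infty$, so $e^{-G\tau}\to0$ and
$\Sigma=\Sigma_0$. Setting $\tau=0$ shows that
$B_N=\Lambda_N\Omega_N\Lambda_N^\top$ converges to its true value. The anchor
restriction gives the smooth inversion formulas
\begin{equation}\label{eq:anchor}
\Delta=\diag(B_{\mathcal A\mathcal A})^{1/2},\qquad
\Omega=\Delta^{-1}B_{\mathcal A\mathcal A}\Delta^{-1},\qquad
\Lambda=B_{\cdot\mathcal A}\Delta^{-1}\Omega^{-1}.
\end{equation}
Hence $(\Lambda_N,\Omega_N)\to(\Lambda_0,\Omega_0)$, and \eqref{eq:cov} gives
$G=G_0$. Since $\Lambda_0$ has rank $R$, convergence of the $g_k$ gives that of
$\beta$, $\Phi$ and $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}(b)]
Let a dot denote differentiation at $\vt_0$ in a direction whose score is zero
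almost surely. All response probabilities then have derivative zero at almost
every design. Let $f$ be the density of $X^0_{2k}$ and
$x=\theta_{kl}-g_k^\top w_2$. The heat equation gives
\[
\tfrac12\dot v_kf'(x)+(\dot\theta_{kl}-\dot g_k^\top w_2)f(x)=0 .
\]
Vary $z_2$. If $\dot v_k\ne0$, then $f'/f$ is affine on a set of positive
measure, and hence on $\RR$. This makes $f$ normal, contradicting its nonzero
fourth cumulant. So $\dot v_k=0$, and then $\dot\theta_{kl}=0$ and
$\dot g_k=0$.

By Price's identity, $\tL e^{-G\tau}\tL^\top+\Sigma$ now has derivative zero on
a set of $\tau$ with positive measure, hence for all $\tau$. Letting
$\tau\to\infty$ gives $\dot\Sigma=0$. Setting $\tau=0$ and using
\eqref{eq:anchor} gives $\dot\Lambda=0$ and $\dot\Omega=0$. Differentiating in
$\tau$ at zero gives $\dot G=0$. Finally, $\dot g_k=0$ forces $\dot\beta$,
$\dot\Phi$ and $\dot\alpha$ to vanish.
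\end{proof}

\section{Attainable phase distributions}\label{app:phase}
Let $\mathbb Q_N^\nu$ be the empirical measure of $(O_i,\nu\bt_i)$, $i\le N$.
Almost surely its first marginal, which does not involve $\nu$, converges
weakly to $P_0$.

\subsection{Necessity of the entropy constraints}
\begin{lem}\label{lem:upper}
Almost surely the following holds for every $s\ge1$, every integer matrix $E$
with $s$ columns and rank $s$, and every free sequence $\nu_N\in\RR^s$, which
may depend on the data. If $\mathbb Q_N^{\nu_N}\to Q$ weakly and
$\limsup N^{-1}\log(1+|(E\nu_N)_b|)\le c_b$ for each row $b$, then
$\KL(Q\,\|\,\mu_s)\le\sum_bc_b$.
\end{lem}
\begin{proof}
Fix $s$, $E$, positive rationals $\ep$ and $c_b'$, and a function $f$ from a
countable uniformly dense set of continuous functions. Put
$\psi=\log\mu_se^f$. There is $L$ such that
$E_0e^{f(O,\nu\bt)}\le e^{\psi+\ep}$ on
\[
\Xi=\{\nu:\ |k\cdot\nu|\ge L\text{ whenever }0<\|k\|_\infty\le L\}.
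\]
Otherwise we could select a free sequence contradicting Lemma~\ref{lem:equi}.

The maps $\nu\mapsto f(o,\nu\bt)$ are uniformly equicontinuous. So for a fixed
small $\delta$, a maximal $\delta$-separated subset of
$\Xi\cap\{|(E\nu)_b|\le e^{c_b'N}\text{ for all }b\}$ approximates all values
of $\mathbb Q_N^\nu f$ on that set within $\ep$. Since $E$ is injective, this
subset has at most $C\exp(N\sum_bc_b')$ points. By Markov's inequality, the
probability that $\mathbb Q_N^\nu f>\psi+\sum_bc_b'+2\ep$ at one of them is at
most $Ce^{-\ep N}$. Apply the Borel--Cantelli lemma for each of the countably
many choices.

A free sequence eventually lies in $\Xi$. Letting $c_b'\downarrow c_b$ and
$\ep\downarrow0$ gives $Qf-\log\mu_se^f\le\sum_bc_b$. The supremum of the left
side over $f$ is $\KL(Q\,\|\,\mu_s)$, by the Donsker--Varadhan formula.
\end{proof}

\subsection{Sufficiency of the entropy constraints}
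\begin{lem}\label{lem:lower}
Let $0<c<\infty$, let $Q\in\cQ_r(c)$, and let $F$ be continuous. There are
finite sets $\cN_N\subset\{\nu\in\RR^r:N\le\|\nu\|_\infty\le e^{cN}/N\}$ such
that
\[
\liminf_{N\to\infty}\ \max_{\nu\in\cN_N}\mathbb Q_N^\nu F\ge QF
\qquad\text{almost surely}.
\]
\end{lem}
\begin{proof}
\emph{Candidates.} Put $D=\lfloor e^{cN}/N^2\rfloor$. Let $\cN_N$ consist of
the $\nu\in\{N,2N,\dots,DN\}^r$ with $k\cdot\nu\ne0$ for all integer $k$ with
$0<\|k\|_\infty\le N$. At most $(2N+1)^rD^{r-1}$ points are excluded, so
$|\cN_N|\sim D^r$. Every selection $\nu_N\in\cN_N$ is free. Hence
Lemma~\ref{lem:equi} holds uniformly over $\cN_N$.

\emph{Smoothing.} Let $q=dQ/d\mu_r$. Convolve $q$ in $\phi$ with a Fej\'er
kernel, and mix the result with a small multiple of the constant density. This
changes $QF$ arbitrarily little. It preserves \eqref{eq:constraints}, because
the divergences there are convex and invariant under translation of $\phi$. We
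may therefore assume that $q$ is bounded above and away from zero, that
$\int q\,d\phi=1$ for each $o$, and that $q(o,\cdot)$ has Fourier spectrum in
$\mathbb B^d$, where $\mathbb B=\{k\in\ZZ^r:\|k\|_\infty\le L\}$.

Let $\cV$ be the finite family of subspaces of $\RR^r$ spanned by subsets of
$\mathbb B$, including $\{0\}$. For $V\in\cV$, let the rows of $M$ be a basis
of $V\cap\ZZ^r$. Let $q_V$ be the average of $q$ over translations by the
subgroup $\{\phi:M\phi_j=0\text{ for all }j\}$. Equivalently, $q_V$ is the part
of the Fourier series of $q$ with frequencies in $V^d$. It is bounded away from
zero, and
\[
Q\log q_V=\KL(Q_M\,\|\,\mu_{\dim V})\le c\dim V .
\]
Put $h_V=q/q_V$. Since $1/q_V$ has spectrum in $V^d$, the spectrum of $h_V$
lies in $(\mathbb B+V)^d$. The subgroup average of $h_V$ is one. So its
constant coefficient is one, and its other coefficients in $V^d$ vanish. The
functions $h_V(o,\cdot)$ are uniformly Lipschitz. Given $\ep>0$, choose $L'$
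such that their Fej\'er means $\tilde h_V$ of degree $L'$ satisfy
$|h_V-\tilde h_V|\le\ep$ for all $V$. These means keep the spectral properties
just listed.

\emph{First moment.} Let $X_\nu$ equal $\prod_iq(O_i,\nu\bt_i)$ on the event
\[
\mathbb Q_N^\nu F\ge QF-\ep,\qquad
\mathbb Q_N^\nu\log q_V\le c\dim V+\ep\quad\text{for all }V\in\cV,
\]
and zero otherwise. Put $X=\sum_{\nu\in\cN_N}X_\nu$. Uniformly in $\nu$, we
have $E_0q(O,\nu\bt)\to1$. Under the law proportional to
$q(o,\nu\bt)P_0(do)$, the means of $F$ and $\log q_V$ tend uniformly to $QF$
and $Q\log q_V$. By Chebyshev's inequality, the displayed event has probability
tending to one under the $N$-fold product of that law. Thus
$E_0X=D^re^{o(N)}$.

\emph{Second moment.} Fix $\nu,\nu'\in\cN_N$. Call $k'\in\ZZ^r$ \emph{matched}
if $\|k'\|_\infty\le L'$ and $k\cdot\nu+k'\cdot\nu'=0$ for some
$k\in\mathbb B$. Assign to the pair a subspace $V$ that is maximal among the
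members of $\cV$ spanned by matched vectors. Then
\begin{equation}\label{eq:matched}
\text{every matched vector in $\mathbb B+V$ belongs to $V$},
\end{equation}
because adjoining such a vector to $V$ gives another member of $\cV$ spanned by
matched vectors. For given $\nu$ and $V$, the vector $\nu'$ solves one of
boundedly many linear systems of rank $\dim V$. So there are at most
$CD^{r-\dim V}$ choices of $\nu'$.

The truncation in $X_{\nu'}$ gives
\[
E_0X_\nu X_{\nu'}\le e^{N(c\dim V+\ep)}
\bigl[E_0\{q(O,\nu\bt)\,h_V(O,\nu'\bt)\}\bigr]^N .
\]
Replacing $h_V$ by $\tilde h_V$ changes the inner expectation by at most
$\ep+o(1)$. The product then expands into finitely many terms
\[
\hat q_k(O)\,\hat h_{k'}(O)
\exp\Bigl\{i\sum_j(k_j\cdot\nu+k_j'\cdot\nu')\tau_j\Bigr\},
\]
where $\hat q_k$ and $\hat h_{k'}$ are the Fourier coefficients of $q$ and
$\tilde h_V$. If some $k_j\cdot\nu+k_j'\cdot\nu'$ is nonzero, its modulus is at
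least $N$. The term then has expectation $o(1)$, uniformly in the pair, by the
Riemann--Lebesgue lemma. Otherwise every $k_j'$ is matched, so $k'\in V^d$ by
\eqref{eq:matched}. Such a term vanishes unless $k'=0$, and then $k=0$ by the
definition of $\cN_N$. This last term equals one. The inner expectation is
therefore at most $1+\ep+o(1)$, and
\[
E_0X^2\le C\sum_{V\in\cV}D^{2r-\dim V}e^{N(c\dim V+2\ep+o(1))}
=D^{2r}e^{N(2\ep+o(1))}.
\]

\emph{Concentration.} Put $M_N=\max_{\nu\in\cN_N}\mathbb Q_N^\nu F$. For large
$N$, the Cauchy--Schwarz inequality gives
\[
\Pr(M_N\ge QF-\ep)\ge\Pr(X>0)\ge(E_0X)^2/E_0X^2\ge e^{-3\ep N}.
\]
Changing one record changes $M_N$ by at most $2\|F\|_\infty/N$. By McDiarmid's
inequality, each tail of $M_N-E_0M_N$ beyond $t$ has probability at most
$\exp\{-Nt^2/(2\|F\|_\infty^2)\}$. The upper tail forces
$E_0M_N\ge QF-\ep-\|F\|_\infty\sqrt{6\ep}$. The lower tail and the
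Borel--Cantelli lemma give the same bound for $\liminf M_N$. Let
$\ep\downarrow0$.
\end{proof}

\section{Large-sample inferential properties}\label{app:main}
\subsection{The likelihood along an arbitrary sequence}
Since $p_0$ is bounded away from zero, $D_N$ is bounded above uniformly in
$\vt$ and $N$. Almost surely, $D_N(\vt_N)\to-\infty$ along every degenerate
sequence, by the portmanteau theorem for the empirical measure of the records.
It remains to treat regular sequences.

\begin{lem}\label{lem:seq}
Almost surely the following holds for every regular sequence, possibly
data-dependent, with $D_N(\vt_N)\to\ell>-\infty$ and
$N^{-1}\log\{1+\omega_b(\vt_N)\}\to c_b\in[0,\infty]$ for each $b$.
\begin{enumerate}
\item[(a)] If all $c_b$ are finite, then
$\ell\le\sum_bc_b-\KL(P_0\,\|\,\bar P)$.
\item[(b)] If $r=0$, then $\ell\le-\KL(P_0\,\|\,\bar P)$. If $r\ge1$, then
$\ell\le\cE(c_1)$.
\end{enumerate}
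\end{lem}
\begin{proof}
Pass to a subsequence with $\mathbb Q_N^{\nu_N}\to Q$. By \eqref{eq:regular},
$\ell\le Q\log\{(p_*+\ep)/p_0\}$ for every $\ep>0$. Monotone convergence gives
\begin{equation}\label{eq:usc}
\ell\le Q\log(p_*/p_0).
\end{equation}
For $r=0$ this proves both parts, so let $r\ge1$. Lemma~\ref{lem:upper}, with
the matrix $E$ of Lemma~\ref{lem:drift}, gives
$\KL(Q\,\|\,\mu_r)\le\sum_bc_b$. The Gibbs variational inequality, applied
conditionally on $O$, gives
\[
Q\log\frac{p_*}{p_0}\le\KL(Q\,\|\,\mu_r)+E_0\log\int\frac{p_*}{p_0}\,d\phi
=\KL(Q\,\|\,\mu_r)-\KL(P_0\,\|\,\bar P).
\]
This proves (a).

If $M\in\ZZ^{s\times r}$ has rank $s$, then $M\nu_N$ is free and has norm at
most $C\{1+\omega_1(\vt_N)\}$. Lemma~\ref{lem:upper}, applied to $M\nu_N$ with
$E=I$, shows that $Q\in\cQ_r(c_1)$. To finish (b), we approximate
$Q\log p_*$ by values $Q\log p_a$ of aliases with the same $\rho$.

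For $0<t\le1$, define $p_*^t$ by replacing each vanishing $u_k$ in $\chi$ by
$t$. Let $h>0$ be a lower bound for the lengths of the category intervals. A
point of such an interval stays in it after adding $t\epsilon_{jk}$ with
probability at least $\Pr(0<\epsilon_{jk}<h/2)$. Hence
$C^{-1}p_*\le p_*^t\le1$, with $C$ independent of $t$. By \eqref{eq:usc},
$\log p_*$ is $Q$-integrable, so $Q\log p_*^t\to Q\log p_*$ as $t\downarrow0$.

Now fix $t$. The function $p_*^t$ is positive and continuous on a compact
space. Replacing the same $u_k$ by $t$ in $\chi_N$ gives admissible static
parameters. The matrices $G+\ep\Pi+\ep^{-1}(I-\Pi)$ are admissible drifts that
commute with $\rho$. The resulting aliases satisfy $p_a\to p_*^t$ uniformly as
$N\to\infty$ and $\ep\downarrow0$. Hence $Q\log(p_*^t/p_0)\le\cE(c_1)$.
\end{proof}

Let $U$ be a neighborhood of $\vt_0$. By Theorem~\ref{thm:bvm}(a), the weak
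closure of $\{P_\vt:\vt\notin U\}$ does not contain $P_0$. This closure is
compact, and relative entropy is weakly lower semicontinuous. So the infimum
$\kappa_U$ of $\KL(P_0\,\|\,\cdot)$ over it is positive.

\subsection{The maximized and penalized likelihoods}
\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Choose parameters along which $D_N$ tends to the upper limit of the supremum.
This limit is nonnegative, because $\vt_0$ is eventually allowed. Pass to a
regular subsequence on which the $c_b$ exist. Since $c_1\le c$,
Lemma~\ref{lem:seq}(b) bounds the limit by $\max\{0,\cE(c)\}$.

For finite $c$, fix an alias $a$ and $Q\in\cQ_r(c)$, and apply
Lemma~\ref{lem:lower} to $F_a$. For $\nu\in\cN_N$, the drift $G+J(\nu)$ has
frequencies at most $C(1+e^{cN}/N)$, which is below $e^{cN}$ for large $N$. By
\eqref{eq:alias}, the lower limit of the supremum is at least $QF_a$. A
countable maximizing family of pairs $(a,Q)$ gives the bound $\cE(c)$.

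For $c=\infty$, take $dQ/d\mu_r=e^{tF_a}/\int e^{tF_a}d\phi$. This density is
bounded, so $Q\in\cQ_r(c')$ for some finite $c'$. As $t\to\infty$,
$QF_a\to E_0\max_\phi F_a$. This completes the limit formula.

The parameters used for the lower bound leave every bounded set, since
$\|\nu\|_\infty\ge N$. So separation fails if $\cE(\infty)\ge0$. If
$\cE(\infty)<0$, Lemma~\ref{lem:seq}(b) gives
\[
\limsup_N\sup_{\vt\notin U}D_N(\vt)\le\max\{\cE(\infty),-\kappa_U\}<0 .
\]
Finally, on a compact subset of $\Theta$ the uniform law of large numbers gives
$\limsup\sup D_N\le0$. Near-maximizers therefore escape when $\cE(\infty)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pen}(a) and (b)]
Choose $\vt_N\notin U$ along which
$D_N-N^{-1}\sum_b\log(1+\omega_b)$ tends to the upper limit of its supremum
outside $U$. We may assume that this limit is finite. Since $D_N$ is bounded
above, both terms are then bounded. Along a regular subsequence on which $\ell$
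and the $c_b$ exist, Lemma~\ref{lem:seq}(a) bounds the limit by $-\kappa_U$.
This proves (a) for any $0<\kappa<\kappa_U$.

Put $x_b=\log(1+\omega_b)$ and $x_{m+1}=0$. Under \eqref{eq:major},
\[
\pen_\lambda-\sum_bx_b
=\sum_{s=1}^m(\lambda_1+\dots+\lambda_s-s)(x_s-x_{s+1})\ge0 .
\]
By (a), the supremum of $L_N-\pen_\lambda$ outside any compact neighborhood of
$\vt_0$ is eventually smaller than its value at $\vt_0$. The criterion is
continuous, so (b) follows.
\end{proof}

\subsection{Efficiency and the posterior}
\begin{proof}[Proof of Theorem~\ref{thm:bvm}(c) and (d)]
Near $\vt_0$, the probability $p_\vt$ is bounded away from zero and
$\log p_\vt$ has uniformly bounded derivatives up to order three
\citep[Lemma~F.1]{Wu}. In particular, the model is differentiable in quadratic
mean. Since $\mathcal I_0\succ0$, there are $\delta>0$ and a closed ball about
$\vt_0$ on which the Hessian of $L_N$ is at most $-2\delta NI$, with
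probability tending to one. By Taylor expansion, the maximizer $\tilde\vt_N$ of
$L_N$ over this ball satisfies
\[
\sqrt N(\tilde\vt_N-\vt_0)=\Delta_N+o_P(1),\qquad
\Delta_N=N^{-1/2}\mathcal I_0^{-1}\nabla L_N(\vt_0).
\]
Both $\tilde\vt_N$ and $\widehat\vt_N$ are consistent, and the penalty is
continuous. Thus, with probability tending to one,
\[
\delta N\|\widehat\vt_N-\tilde\vt_N\|^2
\le L_N(\tilde\vt_N)-L_N(\widehat\vt_N)
\le\pen_\lambda(\tilde\vt_N)-\pen_\lambda(\widehat\vt_N)=o_P(1).
\]
So $\sqrt N(\widehat\vt_N-\vt_0)=\Delta_N+o_P(1)$, which proves (c).

For (d) we use Theorem~10.1 of \citet{vdV}. It assumes differentiability in
quadratic mean, nonsingular information, and a prior as in (d). It also
assumes, for each neighborhood $U$, tests of $\vt_0$ against
$\Theta\setminus U$ whose error probabilities tend to zero uniformly. It
concludes that the total variation distance between the posterior law of
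$\sqrt N(\vt-\vt_0)$ and $N(\Delta_N,\mathcal I_0^{-1})$ tends to zero in
probability.

Only the tests remain to be found. By part (a), there are continuous functions
$f_1,\dots,f_J$ on $\cO$ and $\ep>0$ such that
$\max_j|P_\vt f_j-P_0f_j|\ge2\ep$ for all $\vt\notin U$. Reject when some
sample mean of $f_j$ differs from $P_0f_j$ by more than $\ep$. Chebyshev's
inequality bounds both error probabilities by $C/N$. Recentering at
$\widehat\vt_N$ gives (d).
\end{proof}

\section{Sharpness of the penalty and the examples}\label{app:sharp}
\begin{proof}[Proof of Theorem~\ref{thm:pen}(c)]
Choose $s$ with $\bar\lambda:=\lambda_1+\dots+\lambda_s<s$, and $\ep>0$ with
$(1+\ep)\bar\lambda<s$. We construct $s$ rotating planes, each of which gains
almost one unit of log likelihood per unit of log frequency.

\emph{Expansion at zero persistence.} Keep the static parameter at $\eta_0$.
Let $p_\circ$ and $P_\circ$ be the response probability and the record law at
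$T=0$, and put $\mu_\circ=P_\circ\otimes d\phi$. Near $T=0$ the Gaussian chain
is nondegenerate, so uniformly in $o$,
\[
\frac{p(o;\chi_0,T)}{p_\circ(o)}
=1+\sum_{j<n}\langle S_j(o),T_j\rangle+O\Bigl(\sum_{j<n}\|T_j\|^2\Bigr),
\]
with continuous matrices $S_j$. For $b\le s$, let $\rho_b(\psi)$ be rotation by
$\psi$ on the $b$th coordinate plane and zero on its complement. Let $a$ be the
alias of rank $s$ that rotates these planes independently. Its drift $G$ is
diagonal, with entry $\gamma_b$ on plane $b$ and $2\gamma_1$ on the remaining
coordinates. Define
\[
f_b=\sum_{j<n}e^{-\gamma_b\tau_j}\langle S_j,\rho_b(\phi_{jb})\rangle,\qquad
f=\sum_bf_b,\qquad
\delta=\sum_b\sum_{j<n}e^{-\gamma_b\tau_j}.
\]
Then $g:=p_a/p_\circ-1=f+O(\delta^2)$ and $\mu_\circ g=0$. The terms of $f$
involve distinct phases and have mean zero in those phases. Hence they are
orthogonal, and
\[
\mu_\circ f_b^2=\sum_jE\bigl\{1_{j<n}\,e^{-2\gamma_b\tau_j}\iota_{jb}(W)\bigr\},
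\qquad
\iota_{jb}(W)=\int_\TT E_\circ\{\langle S_j,\rho_b(\psi)\rangle^2\mid W\}\,d\psi .
\]
If $\iota_{jb}$ vanished at a design with $j<n$, all response probabilities
there would have derivative zero in the direction $T_j=\rho_b(0)$. Price's
identity would give $\tL_0\rho_b(0)\tL_0^\top=0$, which is impossible since
$\tL_0$ has rank $R$. By compactness, $\iota_{jb}$ is bounded away from zero on
$\{j<n\}$.

For small $v>0$ we can therefore choose each $\gamma_b$ so that
$\mu_\circ f_b^2=v$. Then $\mu_\circ\delta^2\le Cv$. As $v\downarrow0$, all
$\gamma_b\to\infty$, so $\sup\delta\to0$ and $\mu_\circ\delta^3=o(v)$.

\emph{Gain and entropy.} For small $v$, the function $q=\prod_b(1+f_b)$ is
positive and satisfies $\int q\,d\phi=1$. Taylor expansion gives
$q\log(1+g)=g+f^2/2+O(\delta^3)$. Therefore
\[
\mu_\circ\{q\log(p_a/p_\circ)\}=\frac{sv}2+o(v),\qquad
\mu_\circ\{(1+f_b)\log(1+f_b)\}=\frac v2+o(v).
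\]
Put $c=(1+\ep)v/2$, and fix $v$ so small that the first quantity exceeds
$\bar\lambda c$ and each of the others is below $c$. By \eqref{eq:CH},
$p_0\to p_\circ$ as $\gamma_0\to\infty$, uniformly over records and over the
drifts in the statement. For large $\gamma_0$, the law $Q=q\mu_s$ thus
satisfies
\begin{equation}\label{eq:gain}
QF_a>\bar\lambda c,\qquad
\mu_s\{(1+f_b)\log(1+f_b)\}<c\quad(b\le s).
\end{equation}

We check that $Q\in\cQ_s(c)$. Let $M\in\ZZ^{s'\times s}$ have rank $s'$, and
choose a set $I$ of $s'$ columns with $M_I$ nonsingular. Given $O$, the blocks
$(\phi_{jb})_j$ are independent under $Q$, with densities $1+f_b$. We have
$M\phi_j=M_I\phi_{jI}+M_{I^c}\phi_{jI^c}$. The map $M_I$ preserves the uniform
law, and adding an independent term cannot increase the divergence from that
law. So $\KL(Q_M\,\|\,\mu_{s'})$ is at most the sum over $b\in I$ of the
entropies in \eqref{eq:gain}, which is below $s'c$.

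\emph{Conclusion.} For $\nu\in\cN_N$, the nonzero frequencies of $G+J(\nu)$ are
the $s$ coordinates of $\nu$. The penalty is thus at most
$\bar\lambda\log(1+e^{cN})$. By Lemma~\ref{lem:lower} and \eqref{eq:gain},
\[
\liminf_N\ \sup_\Theta\,(D_N-N^{-1}\pen_\lambda)\ge QF_a-\bar\lambda c>0 .
\]
On compact sets the upper limit is at most zero, so near-maximizers escape.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
For a fixed alias, $E_\vt(\max_\phi\log p_a-\log p_\vt)$ is continuous in
$\vt$. So $\cE(\infty)$ is lower semicontinuous in the true parameter, and the
set where it is positive is open.

(a) If $G_0$ commutes with a skew-symmetric $J\ne0$, it commutes with the
closure of $\{e^{tJ}:t\in\RR\}$. This closure is a torus of positive dimension,
so it contains a circle subgroup $\rho$. The alias $a=(\eta_0,G_0,\rho)$ has
$F_a(o,0)=0$. Suppose that $E_0\max_\phi F_a=0$. Then at almost every design
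$p_a\le p_0$ for all responses and phases. Both sum to one over the responses,
so they are equal. By strict monotonicity of \eqref{eq:pair} in the covariance,
$\tL_0\rho(\phi)e^{-G_0\tau_1}\tL_0^\top$ does not depend on $\phi$. This is
impossible, because $\tL_0$ has rank $R$.

(b) This is \eqref{eq:gain} with $s=1$ and $\bar\lambda=0$.

(c) Let $\rho$ rotate the $R/2$ coordinate planes independently. Take
$\Omega=I$, $\Lambda=tI$, $G=t^{-1}I$ and $\sigma_k=1$, and set all thresholds
and regression coefficients to zero. By continuity of $p(o;\chi,T)$, as
$t\to\infty$ the function $p_a$ converges uniformly to the response probability
of the model in which $Y_j$ is the sign pattern of $Z_j$ and
$Z_{j+1}=\rho(\phi_j)Z_j$. For any record, multiples of quarter turns carry
each observed orthant onto the next. With these phases the record has
probability $2^{-R}$. Hence $\cE(\infty)\ge H(Y\mid W)-R\log2>0$.
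\end{proof}

\end{document}
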